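# On-line estimation of a signal of arbitrary smoothness in a monotone drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar signal of known Hölder smoothness $\beta=k+\alpha$ enters the drift of a diffusion with small noise. The drift is monotone and locally Lipschitz in the signal, and its derivative may vanish. We construct a self-tuning filter of $k+2$ equations for the signal and its derivatives. Under the conditions of Khasminskii (2004) on the coefficients, it has the optimal rate for every $\beta>0$, with no logarithm in the boundary layer. More generally, we bound its risk at every time in terms of a modulus of continuity of the inverse drift. The bound gives the minimax order when this modulus is sharp and the noise is nondegenerate. If the derivative of the drift has finitely many zeros of power type, fixed or (under regularity conditions) moving with the state, the same filter attains the local minimax rate outside a boundary layer.

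MSC: 62G05, 62M05, 62M20.

Keywords: on-line estimation, nonlinear filter, small noise, degenerate drift, local minimax rate.

## 1 On-line estimation of a signal in the drift of a diffusion

Let the real process $X$ be observed, where

$$dX(t)=F(t,X(t),S(t))\,dt+\varepsilon\sigma(t,X(t))\,dw(t),\qquad X(0)=x_0,\quad 0\le t\le T. \tag{1.1}$$

The measurable functions $F,\sigma$ and the number $\varepsilon\in(0,1]$ are known, and $w$ is a Wiener process. Write $\beta=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. Let $\Sigma(\beta,L)$ be the set of functions with $|S^{(k)}(t)-S^{(k)}(s)|\le L|t-s|^\alpha$. The unknown signal belongs to

$$\Sigma_M(\beta,L)=\{S\in\Sigma(\beta,L):\ |S^{(j)}(0)|\le M,\ j=0,\dots,k\}.$$

We want to estimate $S(t),\dots,S^{(k)}(t)$ on-line, that is, from a state of fixed dimension which is updated by the incoming observations.

For $F(t,x,u)=u$ and $\sigma=1$, the minimax error for $S^{(j)}(t)$ has the order $\varepsilon^{2(\beta-j)/(2\beta+1)}$ (Ibragimov and Khasminskii, 1981). Chow *et al.* (1997) attained it with a linear filter for every $\beta$, after an initial layer of length $C\varepsilon^{2/(2\beta+1)}\log(1/\varepsilon)$.

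Less is known for a nonlinear drift. Khasminskii (2004, Theorem 3.1) assumed that

$$F,\sigma\text{ are Lipschitz},\qquad \sigma\text{ is bounded},\qquad 0<C_1\le|\partial F/\partial u|\le C_2, \tag{1.2}$$

and obtained the same rate and layer for $\beta\le1$. Khasminskii (2005) reached $\beta\le2$ by Lyapunov functions. Chow and Khasminskii (2006) studied a partially observed model, in which the rates are slower. We know of no optimal on-line estimator for a general drift in (1.1) when $\beta>2$, or when $\partial F/\partial u$ has zeros. In off-line estimation, rates which depend on a local degeneracy were studied by Gaïffas (2005) for regression designs and by Ray and Schmidt-Hieber (2016) for nonlinear links in white noise.

We treat both cases with one filter, defined in Section 2. Section 3 gives its risk uniformly over $\Sigma_M(\beta,L)$, and Section 4 gives its risk at an individual signal. The lower bounds use the classical two-point method. The new fact is that a single recursion of fixed dimension attains them.

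The following conditions are assumed throughout.

**A1.** There is a known measurable function $\rho(t,x)\neq0$ with $|\sigma|\le|\rho|$ such that $f(t,x,u)=F(t,x,u)/\rho(t,x)$ is nondecreasing in $u$. On each bounded set of $(t,x,u)$, the function $f$ is bounded and uniformly Lipschitz in $u$.

**A2.** For each signal and each starting time and point, (1.1) has a non-exploding weak solution, unique in law.

Under (1.2) the sign of $\partial F/\partial u$ is constant, so A1 and A2 hold with a constant $\rho$.

Put $f_t(u)=f(t,X(t),u)$ and $dY=dX/\rho(t,X(t))$. Then

$$dY(t)=f_t(S(t))\,dt+\varepsilon\,d\widetilde w(t), \tag{1.3}$$

where $\widetilde w$ is a continuous martingale with $d\langle\widetilde w\rangle\le dt$.

The letters $c,C$ stand for positive constants which may change from line to line. In Section 2 they depend on $\beta$ only. Later they may also depend on $L,M,T$ and the model, but not on $\varepsilon$, $t$ or $S$. We write $E[\xi;\Omega]$ for $E\,\xi\mathbf 1_\Omega$.

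## 2 A self-tuning filter for a monotone drift

We first choose the gains. For $y=(y_0,\dots,y_k)$ put

$$\pi_y(s)=\sum_{j=0}^k y_j\frac{(-s)^j}{j!},\qquad \|y\|^2=y^{\top}Py=\int_0^\infty\frac{\pi_y(s)^2}{(1+s)^{\gamma}}\,ds,\qquad \gamma=2k+1+\alpha .$$

This defines a positive definite matrix $P$ and a scalar product $\langle y,y'\rangle=y^\top Py'$. Let $e_0=(1,0,\dots,0)^\top$ and $q=P^{-1}e_0$. Then $\langle q,y\rangle=y_0$ and $\|q\|^2=q_0$, so $y_0^2\le q_0\|y\|^2$. By equivalence of norms on $\mathbb R^{k+1}$, there is $\mu\in(0,\gamma]$ such that

$$\gamma\int_0^\infty(1+s)^{-\gamma-1}\pi_y(s)^2\,ds\ge\mu\|y\|^2\quad\text{for all }y.$$

Define

$$N=2\beta+1,\quad N_1=2\beta+2N+\frac{N^2}{\beta},\quad \theta=\frac{\mu}{N_1+2}<1,\quad K=\frac\beta\alpha\Big(N_1+2+\frac{q_0}{\theta}\Big).$$

The state of the filter consists of estimates $z_j$ of $S^{(j)}$, $0\le j\le k$, and of a radius $\delta>0$, which is the filter's own assessment of its accuracy. To a radius $r$ we attach the window

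$$H(t,r)=\min\{t+\varepsilon^2,\ (r/L)^{1/\beta}\},$$

and we write $h=H(t,\delta(t))$. Introduce the least slope of the drift beyond the distance $\delta$, and a switch $\chi\in[0,1]$:

$$m_t(v,\delta)=\inf_{|u-v|\ge\delta}\frac{f_t(u)-f_t(v)}{u-v},\qquad \chi=\min\Big\{1,\Big(\frac{m_t(z_0,\delta)\,\delta\sqrt h}{\varepsilon}-1\Big)_+\Big\}.$$

The filter is

$$\begin{aligned} dz_j&=z_{j+1}\,dt+\frac{q_j\,\delta\sqrt h}{\varepsilon\,(\theta h)^{j+1}}\,\big(dY-f_t(z_0)\,dt\big),\qquad j=0,\dots,k,\\ d\delta&=b\,\frac{\delta}{h}\,dt,\qquad b=K(1-\chi)-N\chi, \end{aligned} \tag{2.1}$$

with $z_{k+1}\equiv0$, $z_j(0)=0$ and $\delta(0)=M$. Thus the radius shrinks while an error of size $\delta$ is clearly visible through the noise in a window of length $h$, and it grows while such an error is hidden.

**Theorem 2.1** *Under A1 and A2, the system (2.1) has a unique solution on $[0,T]$. There are $c,C$, depending only on $\beta$, such that for all $S\in\Sigma_M(\beta,L)$, $t\in[0,T]$ and $r>0$*

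$$E\Big[\exp\Big\{c\sum_{j=0}^k\Big(\frac{z_j(t)-S^{(j)}(t)}{r\,H(t,r)^{-j}}\Big)^2\Big\};\ \delta(t)\le r\Big]\le C. \tag{2.2}$$

No lower bound on $\partial f/\partial u$ is needed here. The theorem reduces the study of the risk to that of the observed scalar process $\delta$.

**Remark 2.2** Several ingredients come from deterministic control. Gains $P^{-1}e_0$, with an exponential weight in $P$, were used by Gauthier *et al.* (1992). Monotone nonlinearities in observers were exploited by Arcak and Kokotović (2001). Pairs of matrix inequalities like (2.3) below underlie the dynamic scaling of Praly (2003). The rule for $\delta$ is akin to the zooming of Brockett and Liberzon (2000). The exponent of our weight lies strictly between $2k+1$ and $2\beta+1$. This makes the growth of $\delta$ stabilize the normalized error even when the observations carry no information.

*Proof of Theorem 2.1.* **Step 1: two matrix inequalities.** Let $(Ay)_j=y_{j+1}$, with $y_{k+1}=0$, and let $(Dy)_j=jy_j$. Then $\pi_{Ay}=-\pi_y'$ and $\pi_{Dy}=s\pi_y'$. Since $\gamma>2k+1$, integration by parts gives

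$$2\langle y,Ay\rangle=y_0^2-\gamma\int_0^\infty\frac{\pi_y^2\,ds}{(1+s)^{\gamma+1}},\qquad 2\langle y,Dy\rangle=\int_0^\infty\Big(\frac{\gamma s}{1+s}-1\Big)\frac{\pi_y^2\,ds}{(1+s)^{\gamma}}.$$

As $\gamma-1=2\beta-\alpha$, we obtain

$$2\langle y,Ay\rangle\le y_0^2-\mu\|y\|^2,\qquad -N\|y\|^2\le2\langle y,(D-\beta)y\rangle\le-\alpha\|y\|^2. \tag{2.3}$$

**Step 2: the normalized error.** While $X$ is bounded, $m_t$ is locally bounded and locally Lipschitz in $(v,\delta)\in\mathbb R\times(0,\infty)$, uniformly in $t$. To see this, take an almost minimizing $u$ for $(v,\delta)$. For a nearby pair $(v',\delta')$, keep $u$ if it is admissible, and otherwise replace it by the nearer of $v'\pm\delta'$. The quotient changes by $O(|v-v'|+|\delta-\delta'|)$.

Hence (2.1) has a unique solution until it leaves all compact subsets of $\mathbb R^{k+1}\times(0,\infty)$. We work before this explosion time, which is excluded in Step 4.

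Put $\lambda=(\delta/L)^{1/\beta}$. Then $Lh^\beta\le\delta$, $-N\le b\le K$, and

$$\lambda'=\frac b\beta\,\frac\lambda h,\qquad \frac\lambda h=\max\Big\{1,\frac{\lambda}{t+\varepsilon^2}\Big\},\qquad h'\in\{1,\ b/\beta\}\ \text{ a.e.} \tag{2.4}$$

Extend $S^{(k)}$ to negative times by the constant $S^{(k)}(0)$. Set

$$\zeta_j=S^{(j)}\quad(j<k),\qquad \zeta_k(t)=\frac1h\int_{t-h}^tS^{(k)}(s)\,ds,\qquad \zeta_{k+1}=0.$$

Differentiation gives $h\zeta_k'=S^{(k)}(t)-S^{(k)}(t-h)+h'\,\big(S^{(k)}(t-h)-\zeta_k\big)$. Therefore

$$|\zeta_k-S^{(k)}|\le Lh^\alpha\le\delta h^{-k},\qquad |\zeta_k'|\le C\delta h^{-k-1}. \tag{2.5}$$

Define $y_j=(\theta h)^j(z_j-\zeta_j)/\delta$. The initial conditions give $|y_j(0)|\le1$. By (1.3) and (2.1),

$$dy=\frac1h\Big[(h'D-b)y+\frac{Ay-qI}{\theta}+R\Big]dt+\frac{q}{\theta\sqrt h}\,d\widetilde w, \tag{2.6}$$

where

$$I=\frac{\sqrt h}{\varepsilon}\big(f_t(z_0)-f_t(S)\big),\qquad R_j=\frac{h(\theta h)^j}{\delta}(\zeta_{j+1}-\zeta_j').$$

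It follows from (2.5) that $\|R\|\le C$ and

$$\big|(z_0-S)/\delta-y_0\big|\le1. \tag{2.7}$$

**Step 3: a Lyapunov function.** We have no upper bound for $|I|$, so we use a dead zone. Fix an odd $C^1$ function $\varphi$ with $\varphi=0$ on $[-2,2]$, $0\le\varphi'\le1$ and $|v-\varphi(v)|\le3$. Let

$$V(y)=\|y\|^2-\frac2{q_0}\int_0^{y_0}(v-\varphi(v))\,dv+C_0,$$

with $C_0$ chosen so that $1+\frac12\|y\|^2\le V\le\frac32\|y\|^2+C$. The vector $\nabla V-2Py$ is bounded, and

$$q^\top\nabla V=2\varphi(y_0),\qquad q^\top\nabla^2V\,q=2q_0\varphi'(y_0)\le2q_0 .$$

Write $\mathcal L\xi$ for the drift coefficient of an Itô process $\xi$. By (2.6),

$$h\,\mathcal LV\le2\langle y,(h'D-b)y\rangle+\frac{2\langle y,Ay\rangle-2\varphi(y_0)I}{\theta}+C(1+\|y\|). \tag{2.8}$$

Consider the first term and use (2.3). If $h'=1$, it is at most $(2\beta-2b)\|y\|^2$. If $h'=b/\beta$, it equals $(b/\beta)\,2\langle y,(D-\beta)y\rangle$. In both cases

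$$2\langle y,(h'D-b)y\rangle\le\Big(N_1-\frac\alpha\beta\,b_+\Big)\|y\|^2. \tag{2.9}$$

For the second term, (2.7) and the monotonicity of $f_t$ give $\varphi(y_0)I\ge0$. We distinguish two cases.

*Case $\chi=0$.* Here $b=K$, and the second term in (2.8) is at most $y_0^2/\theta\le q_0\|y\|^2/\theta$. By the choice of $K$, the first two terms sum to at most $-2\|y\|^2$.

*Case $\chi>0$.* Here $m_t(z_0,\delta)\sqrt h/\varepsilon>1/\delta$. If $|y_0|\ge2$, then $|z_0-S|\ge\delta$, and so $|I|\ge|z_0-S|/\delta\ge|y_0|-1$. Thus for all $y_0$

$$\varphi(y_0)I\ge(|y_0|-3)_+(|y_0|-1)\ge y_0^2-4|y_0|.$$

By (2.3), $2\langle y,Ay\rangle-2\varphi(y_0)I\le-\mu\|y\|^2+16$. By the choice of $\theta$, the first two terms in (2.8) sum to at most $-2\|y\|^2+C$.

In both cases $h\mathcal LV\le C-V$. The quadratic variation of $V$ has density at most $4y_0^2/(\theta^2h)\le V/(ah)$, for some $a=a(\beta)>0$. For $U=\lambda e^{aV}$, Itô's formula and (2.4) give

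$$\mathcal LU\le\frac\lambda h\,e^{aV}\Big(C-\frac{aV}2\Big).$$

The function $e^{av}(C'-av/2)$ is bounded above on $v\ge0$ for every $C'$. Consequently

$$\mathcal LU\le C\,\frac\lambda h-\Big(1+\frac N\beta\Big)\frac Uh. \tag{2.10}$$

Note also that, by (2.5),

$$|z_j-S^{(j)}|\le C\,\delta h^{-j}\sqrt V. \tag{2.11}$$

**Step 4: there is no explosion.** For fixed $\varepsilon$, (2.4) bounds $\lambda$ and $\lambda/h$ on $[0,T]$ by nonrandom numbers. By (2.10), $U(t)+B(T-t)$ is then a nonnegative local supermartingale for some number $B$. So $U$ is almost surely bounded before the explosion time.

Since $aV=\log U+\log(1/\lambda)$ and $\delta h^{-j}=L\lambda^{\beta-j}(\lambda/h)^j$, inequality (2.11) shows that $z$ is bounded. Then $m_t(z_0,\delta)$ is bounded along the path. Hence $\chi=0$ and $\delta$ increases whenever $\delta$ is small enough. Thus $\delta$ stays away from zero, and the solution exists on $[0,T]$.

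**Step 5: the bound at a fixed time.** The factor $1/h$ in (2.10) is random, so we compare it with a nonrandom one. Fix $t$ and $r$, and solve backwards on $[0,t]$ the equation

$$\bar\lambda'(s)=-\frac N\beta\max\Big\{1,\frac{\bar\lambda(s)}{s+\varepsilon^2}\Big\},\qquad \bar\lambda(t)=(r/L)^{1/\beta}.$$

Put $\bar h(s)=\min\{s+\varepsilon^2,\bar\lambda(s)\}$. By (2.4) and the comparison theorem for Lipschitz differential equations, once $\lambda$ exceeds $\bar\lambda$ it remains above it. Hence on $\{\delta(t)\le r\}$ we have $\lambda\le\bar\lambda$ on all of $[0,t]$. We may assume $\lambda(0)\le\bar\lambda(0)$, since otherwise this event is empty.

Let $\tau=t\wedge\inf\{s:\lambda(s)>\bar\lambda(s)\}$ and $Z=U/\bar\lambda$. Before $\tau$ we have $h\le\bar h$ and $\lambda/h\le\bar\lambda/\bar h$. So (2.10) yields $\mathcal LZ\le(C-Z)/\bar h$.

Let $\Phi(s)=\exp\int_0^s dv/\bar h(v)$. The process $\Phi\cdot(Z-C)$, stopped at $\tau$, is a local supermartingale bounded from below. Therefore

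$$\Phi(t)\,E[Z(t);\delta(t)\le r]\le E\,\Phi(\tau)Z(\tau)\le Z(0)+C\Phi(t).$$

As $Z(0)\le e^{aV(y(0))}\le C$, we get $E[Z(t);\delta(t)\le r]\le C$.

On this event put $x=\lambda(t)/\bar\lambda(t)\in(0,1]$. At time $t$ we have $\delta=x^\beta r$, $h\ge xH(t,r)$ and $Z=xe^{aV}$. By (2.11), the sum in (2.2) is at most

$$Cx^{2\alpha}V=\frac Ca\,x^{2\alpha}\Big(\log Z+\log\frac1x\Big)\le C\big(1+\log\max\{1,Z\}\big).$$

This proves (2.2) for a small enough $c$. □

**Remark 2.3** The values of $L$ and $M$ need not be correct. If $S\in\Sigma_{BM}(\beta,BL)$ with $B\ge1$, the bounds in (2.5), (2.7) and for $y(0)$ are multiplied by $B$. The same proof, with $B\varphi(v/B)$ in place of $\varphi(v)$, gives (2.2) for the unchanged filter, with constants depending on $\beta$ and $B$.

## 3 On-line estimation with a given modulus of continuity

The first condition below says how well the drift determines the signal. The second says that the first is sharp.

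**B1.** There is a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that for all $t,x,u,v$
$$|u-v|\le\psi\big(|f(t,x,u)-f(t,x,v)|\big).$$

**B2.** We have $\rho=\sigma$, and there is $\kappa\in(0,1]$ with the following property. For each $\nu\in(0,1]$ there are $u<v$ in $[-M,M]$ such that $v-u\ge\kappa\psi(\nu)$ and $f(t,x,v)-f(t,x,u)\le\nu$ for all $t,x$.

Let $\Delta_\varepsilon$ be the unique positive root of $L\Delta^\beta=\psi(\varepsilon/\sqrt\Delta)$, and put

$$h_\varepsilon(t)=\min\{t+\varepsilon^2,\Delta_\varepsilon\},\qquad r_j(t)=h_\varepsilon(t)^{-j}\,\psi\big(\varepsilon/\sqrt{h_\varepsilon(t)}\big).$$

For $t\ge\Delta_\varepsilon$ we have $r_j(t)=L\Delta_\varepsilon^{\beta-j}$. The function $\psi$ does not appear in the filter.

**Theorem 3.1** *Let A1, A2 and B1 hold, and let $\beta>0$ be arbitrary.*

*(i) For all $t\in[0,T]$ the filter (2.1) satisfies*

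$$\sup_{S\in\Sigma_M(\beta,L)}E\exp\Big\{c\sum_{j=0}^k\Big(\frac{z_j(t)-S^{(j)}(t)}{r_j(t)}\Big)^2\Big\}\le C. \tag{3.1}$$

*(ii) Suppose also that B2 holds and $L\varepsilon^{2\beta}\le\psi(1)$. Then for all $t\in[0,T]$, $j\le k$ and every estimator $\widehat S_j$ based on $X(s)$, $s\le t$,*

$$\sup_{S\in\Sigma_M(\beta,L)}E\big(\widehat S_j-S^{(j)}(t)\big)^2\ge c\min\{1,r_j(t)^2\}. \tag{3.2}$$

The derivatives $S^{(j)}$ are uniformly bounded on $\Sigma_M(\beta,L)$. Truncating the output $z_j$ at this bound gives a risk of at most $C\min\{1,r_j(t)^2\}$. So under the conditions of (ii), the order of the minimax risk is attained at every time, including times inside the boundary layer.

Under (1.2), condition B1 holds with $\psi(\nu)=C\nu$. This gives the following extension of Theorem 3.1 of Khasminskii (2004).

**Corollary 3.2** *Under (1.2), for every $\beta>0$ and all $t\in[\varepsilon^{2/(2\beta+1)},T]$,*

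$$\sup_{S\in\Sigma_M(\beta,L)}E\exp\Big\{c\sum_{j=0}^k\Big(\frac{z_j(t)-S^{(j)}(t)}{\varepsilon^{2(\beta-j)/(2\beta+1)}}\Big)^2\Big\}\le C.$$

**Remark 3.3** Conditions B1 and B2 allow arbitrarily strong degeneracy. Let $\rho=\sigma$, and suppose that $f(t,x,v)-f(t,x,u)\asymp G(v)-G(u)$ uniformly in $t$, $x$ and $u<v$. Here $G$ is any strictly increasing, locally Lipschitz function with $G'\ge c$ a.e. outside $[-M,M]$.

Let $\omega$ be the modulus of continuity of $G^{-1}$ on $G([-M,M])$. It satisfies $\omega(s\nu)\le(1+s)\omega(\nu)$. Hence its least concave majorant $\widehat\omega$ is at most $2\omega$, and $\nu\le C\omega(\nu)$ for $\nu\le1$. Therefore B1 and B2 hold with $\psi(\nu)=C(\widehat\omega(\nu)+\nu)$.

For example, $G(u)=|u|^pu$ with $p\ge0$ gives, outside the layer, the minimax rate
$$\varepsilon^{2(\beta-j)/(2\beta(p+1)+1)}.$$

*Proof of Theorem 3.1.* (i) Write $\nu=\varepsilon/\sqrt{h_\varepsilon(t)}$, so that $r_0(t)=\psi(\nu)$. The definitions give $H(t,r_0(t))=h_\varepsilon(t)$.

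Suppose that $\delta(t)\ge2r_0(t)$. Let $|u-z_0|\ge\delta$ and $\nu_1=|f_t(u)-f_t(z_0)|$. Then $\psi(\nu_1)\ge|u-z_0|>\psi(\nu)$, so $\nu_1>\nu$. Concavity gives $|u-z_0|\le\nu_1\psi(\nu)/\nu$. Thus $m_t(z_0,\delta)\ge\nu/r_0(t)$. As $h\ge h_\varepsilon(t)$, we get $m_t(z_0,\delta)\,\delta\sqrt h/\varepsilon\ge2$. Hence $\chi=1$ and $(\log\delta)'=-N/h$.

If moreover $t+\varepsilon^2<\Delta_\varepsilon$, then $h=t+\varepsilon^2$, and the inequality $\nu\psi'(\nu)\le\psi(\nu)$ gives $(\log r_0)'\ge-1/(2h)$ a.e. For later times $r_0$ is constant. So $\delta/r_0$ does not increase while it is at least 2. Since $r_0(0)\ge\psi(1)$, we have almost surely

$$\delta(t)\le B_0\,r_0(t)\quad\text{for all }t,\qquad B_0=\max\{2,M/\psi(1)\}. \tag{3.3}$$

Now (3.1) follows from Theorem 2.1 with $r=B_0r_0(t)$, because $H(t,r)\ge h_\varepsilon(t)$.

(ii) We recall the two-point bound. Let $\rho=\sigma$, and let two signals satisfy

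$$E_{S_0}\int_0^t\big(f_s(S_1(s))-f_s(S_0(s))\big)^2ds\le\varepsilon^2. \tag{3.4}$$

By A2 and Girsanov's theorem, the Kullback–Leibler divergence between the two laws of $X$ on $[0,t]$ is at most $1/2$. By Pinsker's inequality, so is their total variation distance. Hence (Tsybakov, 2009, Chapter 2)

$$\max_{i=0,1}E_{S_i}\big(\widehat S_j-S_i^{(j)}(t)\big)^2\ge\tfrac1{16}\big(S_1^{(j)}(t)-S_0^{(j)}(t)\big)^2. \tag{3.5}$$

The assumption on $\varepsilon$ means that $\Delta_\varepsilon\ge\varepsilon^2$, so $\nu=\varepsilon/\sqrt{h_\varepsilon(t)}\le1$. Take $u,v$ from B2 for this $\nu$, and let $S_0\equiv u$.

If $t\ge\Delta_\varepsilon$, let
$$S_1(s)=u+cL(s-t+\Delta_\varepsilon)_+^\beta,$$
with $c\le\kappa$ so small that $S_1\in\Sigma(\beta,L)$. If $t<\Delta_\varepsilon$, then $t\le h_\varepsilon(t)$, and we let
$$S_1(s)=u+\min\{M,\kappa r_j(t)\}\,s^j/j!.$$

In both cases $S_1\in\Sigma_M(\beta,L)$ and $u\le S_1\le v$ on $[0,t]$. Within $[0,t]$ the two signals differ on a set of length at most $h_\varepsilon(t)$. So the left side of (3.4) is at most $h_\varepsilon(t)\nu^2=\varepsilon^2$, and (3.5) gives (3.2). □

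## 4 On-line estimation near points of degeneracy

The rate in Theorem 3.1 is set by the least favourable signal. We now show that the filter is faster at more favourable signals, without being retuned.

**D1.** For all $t,x$ and almost all $u$,
$$c\prod_{i=1}^n|u-u_i(t,x)|^{p_i}\le\frac{\partial f}{\partial u}(t,x,u)\le C\prod_{i=1}^n|u-u_i(t,x)|^{p_i},$$
where $n\ge1$ and $p_i>0$. We put $p=\sum p_i$.

**D2.** One of the following holds:

(a) the $u_i$ are constants;

(b) $F$ and the $u_i$ are of class $C^{k+1}$, the $u_i$ are uniformly Lipschitz in $x$, $\sigma$ is bounded, and $\partial F/\partial x$ is bounded above whenever $u$ ranges over a bounded set.

In case (b), let $x_S$ solve (1.1) with $\varepsilon=0$, and put

$$g_i(s)=S(s)-u_i(s,x_S(s)),\qquad \Gamma(s)=\sum_i|u_i(s,X(s))-u_i(s,x_S(s))|.$$

In case (a), put $g_i=S-u_i$ and $\Gamma=0$. For fixed $t$ and $0<\ell\le t$ define

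$$J_S(\ell)=L\ell^{\beta+1/2}\prod_{i=1}^n\Big(\max_{[t-\ell,t]}|g_i|+L\ell^\beta\Big)^{p_i}.$$

This function is nonrandom and continuous, $J_S(0+)=0$, and $J_S(\ell)/\ell^{\beta+1/2}$ is increasing.

**Theorem 4.1** *Let A1, A2, D1 and D2 hold. There is a constant $C_*$ such that, whenever $C_*\varepsilon^{2/(2\beta(p+1)+1)}\le t\le T$ and $S\in\Sigma_M(\beta,L)$, the equation $J_S(\ell)=\varepsilon$ has a unique root $\ell_S\in(0,t]$, and the following holds for $j=0,\dots,k$.*

*(i) The filter (2.1) satisfies*
$$E_S\big(z_j(t)-S^{(j)}(t)\big)^2\le C\,\ell_S^{2(\beta-j)}. \tag{4.1}$$

*(ii) Let $\rho=\sigma$ and $S\in\Sigma_M(\beta,L/2)$. There is $S_1\in\Sigma_M(\beta,L)$, with $\max_{[0,t]}|S_1-S|\le L\ell_S^\beta$ and $c\ell_S\le\ell_{S_1}\le C\ell_S$, such that every estimator $\widehat S_j$ based on $X(s)$, $s\le t$, satisfies*
$$\max_{Q\in\{S,S_1\}}E_Q\big(\widehat S_j-Q^{(j)}(t)\big)^2\ge c\,\ell_S^{2(\beta-j)}.$$

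**Remark 4.2** Take $dX=(S(t)-X)^3dt+\varepsilon\,dw$, which satisfies D1 and D2(b) with $p=2$. Fix $S$ and $t>0$, and let $\varepsilon\to0$. Let $d$ be the order of the first nonzero derivative of $S-x_S$ at $t$ among the orders $0,\dots,k$, and put $d=\beta$ if there is none. Then the rate for $S^{(j)}(t)$ is
$$\ell_S^{\beta-j}\asymp\varepsilon^{2(\beta-j)/(2\beta+4d+1)}.$$
It ranges from the classical rate at $d=0$ to $\varepsilon^{2(\beta-j)/(6\beta+1)}$. The filter does not know $d$ and pays no logarithmic factor.

*Proof of Theorem 4.1.* **Step 1: preliminary bounds.** Uniformly in $S\in\Sigma_M(\beta,L)$ and $s\le T$,

$$g_i\in\Sigma(\beta,C),\qquad|g_i|\le C,\qquad E\,\Gamma(s)^l\le C_l\,\varepsilon^l\quad(l\ge1). \tag{4.2}$$

This is clear in case (a). In case (b), the upper bound on $\partial F/\partial x$ keeps $x_S$ bounded. Differentiating its equation then bounds its first $k+1$ derivatives, which gives the first two claims. The third follows from Itô's formula for even powers of $X-x_S$ and Gronwall's lemma.

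Next, take an interval of length $d$ with an endpoint $v$, and delete the points within $d/(4n)$ of some $u_i$. At least half of the interval remains. At every remaining point $u$,
$$|u-u_i|\ge\max\{d/(4n),\ |v-u_i|-d\}\ge c\,(|v-u_i|+d).$$
Integrating D1 over the interval, we obtain

$$m_s(v,\delta)\ge c\prod_i\big(|v-u_i(s,X(s))|+\delta\big)^{p_i}. \tag{4.3}$$

The same computation gives B1 with $\psi(\nu)=C\nu^{1/(p+1)}$.

Let $\bar\ell=\frac12C_*\varepsilon^{2/(2\beta(p+1)+1)}$, so that $t\ge2\bar\ell$. Choose $C_*$ so large that $J_S(\bar\ell)\ge\varepsilon$ and, by (3.3), $\lambda(s)\le\bar\ell$ for all $s\ge\bar\ell$. Then $\ell_S$ exists and $\ell_S\le\bar\ell$. On $[\bar\ell,t]$ we have $h=\lambda$, and by (2.4)

$$\lambda'\le K_1:=K/\beta,\qquad \lambda'=-N/\beta\le-2\ \text{ when }\chi=1. \tag{4.4}$$

**Step 2: a large radius requires many uninformative times.** Let $s_0$ be the last time in $[t-\bar\ell,t]$ at which $\lambda(s)\le t-s$. This inequality holds at the left endpoint and fails at $t$. So $\vartheta=t-s_0$ lies in $(0,\bar\ell]$. The argument below is pathwise, and $s_0$ need not be a stopping time. By (4.4),

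$$t-s\le\lambda(s)\le(1+K_1)\vartheta\qquad(s_0\le s\le t). \tag{4.5}$$

Let $B$ be the measure of the set of $s\in[s_0,s_0+\vartheta/2]$ with $\chi<1$. Then
$$\vartheta/2\le\lambda(s_0+\vartheta/2)\le\vartheta-2(\vartheta/2-B)+K_1B=(K_1+2)B.$$

Put $\eta=1/(8K_1+16)$. Fix a nonrandom $\ell\in[\ell_S,2\bar\ell]$ and let $\Omega_\ell=\{\ell/2<\vartheta\le\ell\}$. We have shown that on $\Omega_\ell$ the relations

$$\chi(s)<1,\qquad \ell/4\le\lambda(s)=h(s)\le(1+K_1)\ell \tag{4.6}$$

hold on a subset of $[t-\ell,t]$ of measure at least $2\eta\ell$.

**Step 3: this is unlikely when $\ell$ is much larger than $\ell_S$.** Write $\delta_\ell=L\ell^\beta$ and
$$\xi(s)=1+\frac{|z_0(s)-S(s)|+\Gamma(s)}{\delta_\ell}.$$
By (4.2), $\varepsilon\le J_S(\ell)\le C\delta_\ell$. Hence Theorem 2.1 and (4.2) give, for every $l\ge1$,

$$E\big[\xi(s)^l;\ \lambda(s)\le(1+K_1)\ell\big]\le C_l. \tag{4.7}$$

We use the Remez inequality (Borwein and Erdélyi, 1995, Section 5.1). It states that a polynomial $\pi$ of degree at most $k$ satisfies
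$$\max_{\mathcal I}|\pi|\le(4|\mathcal I|/|\mathcal E|)^k\sup_{\mathcal E}|\pi|$$
for every compact interval $\mathcal I$ and every subset $\mathcal E\subset\mathcal I$ of positive measure.

On $[t-\ell,t]$, each $g_i$ is within $C\delta_\ell$ of its Taylor polynomial $\pi_i$ of degree $k$, so $|g_i|+\delta_\ell\asymp|\pi_i|+\delta_\ell$. Apply the Remez inequality to the sets where $|\pi_i|<c\max|\pi_i|$. For a small $c$, it shows that outside a nonrandom set of measure at most $\eta\ell$

$$\delta_\ell\sqrt\ell\,\prod_i\big(|g_i(s)|+\delta_\ell\big)^{p_i}\ge cJ_S(\ell)\ge c\,\varepsilon\,(\ell/\ell_S)^{\beta+1/2}. \tag{4.8}$$

By the triangle inequality,
$$|g_i(s)|+\delta_\ell\le\xi(s)\big(|z_0(s)-u_i(s,X(s))|+\delta_\ell\big).$$
So at any time satisfying both (4.6) and (4.8), the bound (4.3) gives
$$2\varepsilon>m_s(z_0,\delta)\,\delta\sqrt h\ge c\,\xi(s)^{-p}\,\varepsilon\,(\ell/\ell_S)^{\beta+1/2}.$$

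Thus on $\Omega_\ell$, the times $s\in[t-\ell,t]$ with $\lambda(s)\le(1+K_1)\ell$ and $\xi(s)^p\ge c(\ell/\ell_S)^{\beta+1/2}$ have measure at least $\eta\ell$. Fubini's theorem, Markov's inequality and (4.7) now yield

$$\Pr(\Omega_\ell)\le C_l\,(\ell_S/\ell)^l\qquad\text{for every }l\ge1. \tag{4.9}$$

**Step 4: the risk.** By (4.5), $\vartheta\le\ell$ implies $\delta(t)\le r:=(1+K_1)^\beta\delta_\ell$. Since $\ell\le t$, we have $H(t,r)\ge\ell$. Theorem 2.1 gives
$$E\big[(z_j(t)-S^{(j)}(t))^4;\ \vartheta\le\ell\big]\le C\ell^{4(\beta-j)}.$$

The event $\{\vartheta\le\ell_S\}$ and the events $\Omega_\ell$ with $\ell=2^i\ell_S\le2\bar\ell$, $i\ge1$, cover the sample space. By the Cauchy–Schwarz inequality and (4.9),
$$E\big(z_j(t)-S^{(j)}(t)\big)^2\le C_l\,\ell_S^{2(\beta-j)}\sum_{i\ge0}2^{2\beta i}\,2^{-il/2}.$$
Taking $l>4\beta$ proves (4.1).

**Step 5: the lower bound.** Let $\ell=\ell_S$ and
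$$S_1(s)=S(s)+c_0L(s-t+\ell)_+^\beta .$$
For a small constant $c_0\le1$, we have $S_1\in\Sigma_M(\beta,L)$ and $|S_1-S|\le c_0\delta_\ell$ on $[0,t]$. The signals coincide before $t-\ell$. On $[t-\ell,t]$, D1 gives
$$|f_s(S_1(s))-f_s(S(s))|\le Cc_0\,\ell^{-1/2}J_S(\ell)\big(1+\Gamma(s)/\delta_\ell\big)^p.$$

Since $J_S(\ell)=\varepsilon\le C\delta_\ell$, (4.2) shows that (3.4) holds with $S_0=S$ once $c_0$ is small enough. Also $S_1^{(j)}(t)-S^{(j)}(t)\ge c_0L\ell^{\beta-j}$. So (3.5) gives the stated lower bound.

Finally, the functions $g_i$ for $S$ and for $S_1$ differ by at most $C\delta_\ell$ on $[0,t]$; in case (b) this follows from Gronwall's lemma. Hence $J_{S_1}(\ell_S)\asymp\varepsilon$. The monotonicity of $J_{S_1}(\ell)/\ell^{\beta+1/2}$ in $\ell$ then gives $\ell_{S_1}\asymp\ell_S$. □

## 5 Concluding remark

As in Khasminskii (2004), the state of the filter also provides a forecast. Under A1, A2 and B1, Taylor's formula and (3.1) give, for $\Delta_\varepsilon\le t\le t+s\le T$,

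$$E\Big(\sum_{j=0}^k\frac{s^j}{j!}\,z_j(t)-S(t+s)\Big)^2\le C\max\{s,\Delta_\varepsilon\}^{2\beta}.$$

All the results concern orders of risk for a scalar signal of known smoothness. We have not tried to optimize the constants $\theta$, $K$ and $N$.

## References

Arcak, M. & Kokotović, P. (2001). Nonlinear observers: a circle criterion design and robustness analysis, *Automatica*, 37, 1923-1930.

Borwein, P. & Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer.

Brockett, R. & Liberzon, D. (2000). Quantized feedback stabilization of linear systems, *IEEE Trans. Automat. Control*, 45, 1279-1289.

Chow, P.-L. & Khasminskii, R. (2006). On-line estimation of smooth signals with partial observation, *Problems Inform. Transmission*, 42, 330-339.

Chow, P.-L., Khasminskii, R. & Liptser, R. (1997). Tracking of signal and its derivatives in Gaussian white noise, *Stochastic Processes Appl.*, 69, 259-273.

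Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design, *Math. Methods Statist.*, 14, 1-27.

Gauthier, J.-P., Hammouri, H. & Othman, S. (1992). A simple observer for nonlinear systems: applications to bioreactors, *IEEE Trans. Automat. Control*, 37, 875-880.

Ibragimov, I. & Khasminskii, R. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Khasminskii, R. (2004). On-line nonparametric estimation, *SORT*, 28, 1-8.

Khasminskii, R. (2005). Nonlinear filtering of smooth signals, *Stoch. Dyn.*, 5, 27-35.

Praly, L. (2003). Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate, *IEEE Trans. Automat. Control*, 48, 1103-1108.

Ray, K. & Schmidt-Hieber, J. (2016). Minimax theory for a class of nonlinear statistical inverse problems, *Inverse Problems*, 32, 065003.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
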